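# A Short Proof of the Comparative Statics of Cross-ADR Debiasing

Claude

*Autonomous unpublished manuscript*

**Problem definition:** Bravo, Chen, and Silberholz study a regulator who uses a common adverse drug reaction (ADR) to remove bias from observational evidence on a rare one. Their main theorem describes how the benefit of this correction responds to each model parameter. We give a short, self-contained proof.

**Methodology/results:** We keep their Gaussian two-period model and its assumptions: the common ADR has negligible sampling error and trial generalization bias, and a false label costs at least as much as a false signal. We write the benefit as the minimum of the gain at the signaling stage and a monotone cap. One Gaussian identity then settles the results for monotone losses, and one derivative settles those for power losses. The entries called indeterminate follow from analytic examples. Monotonicity and unimodality are meant weakly, and one sign condition is stated for the bias-corrected trial estimate, as in the original text; the original table prints the uncorrected estimate.

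**Managerial implications:** Within this model, the option to label at approval can cap the benefit of debiasing. It cannot create a second peak in the trial estimate or in an observational parameter.

**Key words:** Value of Information, Bayesian Decision Analysis, Drug Safety.

## 1. Introduction

A regulator assessing a rare ADR has two imperfect sources of evidence. Clinical trials contain few cases, and spontaneous reports are biased. Bravo, Chen, and Silberholz (henceforth BCS) observe that a common ADR, which trials measure well, reveals part of the reporting bias. Their Theorem 1 identifies when this *cross-ADR* correction is most valuable relative to a *single-ADR* analysis.

The theorem concerns a difference between two optimal costs, each of which involves two nested decisions. The two analyses use different signaling thresholds and may disagree about labeling at approval. Moreover, a difference of well-behaved functions need not have a single peak. BCS first establish threshold structure for both decisions and then turn to the comparative statics.

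**Framework and contributions:** We prove the whole theorem without using those structural results.

- We remove the labeling decision by an algebraic identity. The benefit equals $\min\{\Delta,K\}$, where $K$ is monotone in the relevant parameters. No labeling threshold is defined or compared.
- For monotone losses, we show that $\Delta$ is the Gaussian smoothing of the minimum of an increasing and a decreasing function. This gives non-negativity and unimodality in the trial estimate together.
- For power losses, we show that $\Delta$ integrates one elementary function over a moving window. A single logarithmic derivative gives all the remaining shape results.
- We prove the indeterminate entries, which BCS illustrate with plots, without numerical computation.

The proof of BCS is in an electronic companion that we have not seen, and we know of no other proof. We therefore cannot offer a line-by-line comparison. Our case for simplicity is that Appendix A is complete and uses only calculus and the normal updating formula.

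## 2. Related Literature

Our argument draws on three lines of work. The model and the theorem are due to BCS, as is the "tiebreaker" mechanism behind one of our two-peaked examples.

The first line concerns the value of information. The preposterior framework and the linear-loss formulas go back to Raiffa and Schlaifer (1961). That a less noisy signal is weakly better is a case of Blackwell (1953). Delquié (2008) shows under general conditions that information is most valuable when the decision maker is indifferent between the prior alternatives. The benefit studied here is a difference between two values of information, with an earlier decision on top.

The second line concerns sign changes. Lemma 1 is the standard monotone likelihood ratio argument (Karlin and Rubin 1956, Karlin 1968). That Gaussian smoothing preserves unimodality is a case of Ibragimov (1956). We prove the short versions that we need.

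The third line uses the heat equation in Bayesian decision problems, as in Chernoff (1961). Closest to our Proposition 2 are Keppo et al. (2008), who use the heat equation to obtain a single-peaked marginal value of information with two states and two actions. Frazier and Powell (2010) study S-shaped value curves under normal priors and linear payoffs. We apply the heat-equation idea to normal priors with asymmetric power losses of any order.

## 3. Model

We restate the model of BCS and reduce it to a few scalars.

### 3.1. Statistical model

The effect sizes of the common and rare ADRs are $\mu_1$ and $\mu_2$, with a flat prior. The trial and observational estimates are

$$\hat\mu_i^C=\mu_i+b_i^C+\epsilon_i^C,\qquad \hat\mu_i^O=\mu_i+b_i^O+\epsilon_i^O,\qquad i=1,2.$$

The vectors $b^C,\epsilon^C,b^O,\epsilon^O$ are independent and bivariate normal with known parameters. The biases have means $\mu_i^{bC},\mu_i^{bO}$, standard deviations $\sigma_i^{bC},\sigma_i^{bO}$, and correlations $\rho^{bC},\rho^{bO}$. The sampling errors are centered, with variances $\sigma_i^2/n^C,\sigma_i^2/n^O$ and correlations $\rho^{sC},\rho^{sO}$.

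We take $\sigma_2,\sigma_1^{bO}>0$ and treat sample sizes as positive reals. BCS also assume $n^O>n^C$. Our general results do not need this, and our examples respect it. The approval-time estimate is $\hat\mu_i^A=\hat\mu_i^C-\mu_i^{bC}$.

**Assumption 1.** *We work in the limit $\sigma_1^2/n^C\to0$ and $\sigma_1^2/n^O\to0$.*

**Assumption 2.** *We work in the limit $\sigma_1^{bC}\to0$.*

Write

$$m=\hat\mu_2^A,\quad a=(\sigma_2^{bC})^2+\frac{\sigma_2^2}{n^C},\quad u=\frac{\sigma_2^2}{n^O},\quad \beta=(\sigma_2^{bO})^2,\quad \gamma=1-(\rho^{bO})^2 .$$

After the trial, $\mu_2\sim\mathcal N(m,a)$. Under Assumptions 1 and 2 the trial reveals $\mu_1$, so the reports reveal $b_1^O$. Given $b_1^O$, the bias $b_2^O$ has known mean and variance $\gamma\beta$. The single-ADR analysis does not condition on $b_1^O$. After subtracting the known mean, each analysis therefore observes $\mu_2$ plus independent centered normal noise, of variance

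$$w=u+\gamma\beta\quad\text{(cross-ADR)},\qquad \tilde w=u+\beta\quad\text{(single-ADR)}.$$

With noise variance $w$, the posterior variance is $s=aw/(a+w)$, and the posterior mean is distributed in advance as $\mathcal N(m,a-s)$. We define $\tilde s$ from $\tilde w$ in the same way.

### 3.2. Decision framework

At approval ($A$), the regulator either labels the rare ADR or waits. After waiting, the regulator sees the reports and decides at time $S$ whether to signal. Labeling and signaling cost $T_{\rm I}^A(\mu_2)$ and $T_{\rm I}^S(\mu_2)$. Not doing so costs $T_{\rm II}^A(\mu_2)$ and $T_{\rm II}^S(\mu_2)$.

Call a measurable function *moderate* if it is bounded by a constant times $e^{\varepsilon x^2}$ in absolute value, for each $\varepsilon>0$.

**Definition 1 (Monotone loss).** Fix $\theta_a\le0\le\theta_b$. Each $T_{\rm I}$ is moderate, nonincreasing, positive below $\theta_a$, and zero elsewhere. Each $T_{\rm II}$ is moderate, nondecreasing, positive above $\theta_b$, and zero elsewhere.

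**Definition 2 (Power loss).** For $k\ge0$ and $M_{\rm I},M_{\rm II}>0$, which may depend on the period, $T_{\rm I}(x)=M_{\rm I}|x|^k\mathbf 1\{x<0\}$ and $T_{\rm II}(x)=M_{\rm II}|x|^k\mathbf 1\{x>0\}$.

**Assumption 3.** *$T_{\rm I}^A\ge T_{\rm I}^S$.*

Let $Z$ be standard normal, let $\phi_v$ be the $\mathcal N(0,v)$ density, and put $P_vf(x)=\mathbb E f(x+\sqrt vZ)$. The optimal expected cost and the benefit, equations (6)–(10) of BCS, are

$$V(w)=\min\Big\{P_aT_{\rm I}^A(m),\ \ P_aT_{\rm II}^A(m)+P_{a-s}\big[\min\{P_sT_{\rm I}^S,P_sT_{\rm II}^S\}\big](m)\Big\},$$

$$B=V(\tilde w)-V(w).$$

## 4. Analytical Results

We first separate the two decisions, then compute the marginal cost of noise, and finally state the comparative statics. Proofs are in Appendix A.

Throughout, $x^\pm=\max\{\pm x,0\}$. A function $q$ on an interval is *unimodal* if $q(y)\ge\min\{q(x),q(x')\}$ whenever $x<y<x'$. That is, it weakly rises and then weakly falls, and either phase may be absent. Monotone functions are unimodal. Unimodality is preserved by minima and by monotone changes of variable.

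### 4.1. Structure of the benefit

Define

$$g=T_{\rm I}^S-T_{\rm II}^S,\qquad h=T_{\rm I}^A-T_{\rm I}^S-T_{\rm II}^A,$$

$$G(w)=P_{a-s}\big[(P_sg)^+\big](m),\qquad H=P_ah(m).$$

Here $G$ is the saving from signaling optimally instead of always signaling. The term $H$ compares labeling now with waiting and then always signaling. It does not depend on the observational data.

**Proposition 1.** *Under Assumptions 1–3 and monotone losses,*

$$B=\min\{\Delta,K\},\qquad\text{where}\quad \Delta=G(w)-G(\tilde w),\quad K=\big(G(w)-H^-\big)^+ .$$

*Moreover, (a) $G$ is nonincreasing in $w$; (b) $\Delta$ is unimodal in $m$; and (c) $K$ is nonincreasing in $m$.*

The first term is the benefit to a regulator who must wait. The second is the cap imposed by the option to label. For power losses, the first term has an explicit form.

**Proposition 2.** *Suppose the signaling losses are power losses of order $k$. Then $P_1g$ has a unique zero $z$, and signaling is optimal exactly when the posterior mean is at least $z\sqrt s$. For a constant $C>0$ depending only on these losses,*

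$$r(w):=-G'(w)=C\,\frac{a^{(k+1)/2}\,w^{(k-1)/2}}{(a+w)^{(k+2)/2}}\exp\left\{-\frac{\big(m\sqrt{a+w}-z\sqrt{aw}\big)^2}{2a^2}\right\}.\tag{1}$$

*Moreover, (a) $r$ is decreasing if $k\le1$ and $mz\le0$; (b) $r$ is unimodal if $k\ge1$; and (c) $(w-u)r(w)$ is unimodal on $w>u$, for all $k\ge0$ and $u\ge0$.*

The number $z$ is the critical z-score $z^*$ of BCS.

### 4.2. Comparative statics

BCS call an entry *indeterminate* when the shape of $B$ depends on the instance. We establish this by giving two instances. In one, $B$ is nonconstant and unimodal. In the other, $B$ has *two peaks*: there are parameter values $x_0<\dots<x_4$ with

$$B(x_0)<B(x_1)>B(x_2)<B(x_3)>B(x_4).$$

**Theorem 1 (BCS).** *Under Assumptions 1–3, $B\ge0$, and $B$ depends on each parameter as in Table 1 when the others are held fixed.*

**Table 1. Comparative statics of the benefit**

| Parameter | Monotone loss | Power loss |
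|---|---|---|
| $\hat\mu_1^A,\ \mu_1^{bO},\ \mu_2^{bO},\ \sigma_1^{bO},\ \rho^{sC},\ \rho^{sO},\ \rho^{bC}$ | constant | constant |
| $\hat\mu_2^A$ | unimodal | unimodal |
| $\sigma_2,\ n^C,\ \sigma_2^{bC}$ | indeterminate | indeterminate |
| $\lvert\rho^{bO}\rvert$ | nondecreasing | nondecreasing |
| $\sigma_2^{bO}$ | indeterminate | unimodal |
| $n^O$ | indeterminate | unimodal for $k>1$; nondecreasing for $k\le1$ and $\hat\mu_2^Az\le0$ |

Two points about the statement deserve mention; Section A.6 verifies both.

First, the shapes must be read weakly. For example, $B\equiv0$ when $\rho^{bO}=0$, and $B$ can be monotone in $n^O$ when $k>1$.

Second, the table in BCS prints the last condition as $\hat\mu_2^Cz^*\le0$, whereas their discussion and endnote 9 use $\hat\mu_2^Az^*\le0$. The two agree when $\mu_2^{bC}=0$. In general, only the version with $\hat\mu_2^A$ is correct.

## 5. Discussion and Conclusions

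The proof explains why the rows of Table 1 behave differently. The parameters $n^O$, $\sigma_2^{bO}$, and $\rho^{bO}$ only move the endpoints of the integral $\Delta=\int_w^{\tilde w}r$. Changing $n^O$ slides the window, and changing $\sigma_2^{bO}$ slides it on a logarithmic scale. Under power losses, the shape of the integrand passes to the integral. In contrast, $\sigma_2$, $n^C$, and $\sigma_2^{bC}$ change $a$, and hence the integrand itself. General monotone losses allow sums of integrands with different peaks.

We have not treated the extension in the companion to BCS that relaxes Assumptions 1 and 2, or their analysis of misspecification.

## References

Blackwell D (1953) Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24(2):265–272.

Bravo F, Chen LY, Silberholz J. Enhancing safety signaling: Integrating clinical trials and post-marketing adverse event reports. *Manufacturing & Service Operations Management*, doi:10.1287/msom.2024.0890. Version at escholarship.org/uc/item/7wb0q5xr.

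Chernoff H (1961) Sequential tests for the mean of a normal distribution. *Proceedings of the Fourth Berkeley Symposium on Mathematical Statistics and Probability* 1:79–91.

Delquié P (2008) The value of information and intensity of preference. *Decision Analysis* 5(3):129–139.

Frazier PI, Powell WB (2010) Paradoxes in learning and the marginal value of information. *Decision Analysis* 7(4):378–403.

Ibragimov IA (1956) On the composition of unimodal distributions. *Theory of Probability and Its Applications* 1(2):255–260.

Karlin S (1968) *Total Positivity*, Vol. I (Stanford University Press).

Karlin S, Rubin H (1956) The theory of decision procedures for distributions with monotone likelihood ratio. *Annals of Mathematical Statistics* 27(2):272–299.

Keppo J, Moscarini G, Smith L (2008) The demand for information: More heat than light. *Journal of Economic Theory* 138(1):21–50.

Raiffa H, Schlaifer R (1961) *Applied Statistical Decision Theory* (Harvard Business School).

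## Appendix A: Proofs

If $f$ is moderate and $v>0$, then $P_vf$ is smooth, and it and its derivatives are moderate. Also $P_vP_{v'}=P_{v+v'}$, and $P_v$ preserves monotonicity. A differentiable function is unimodal if its derivative never passes from a negative value to a later positive one.

### A.1. Two elementary lemmas

**Lemma 1.** *If $\psi$ is moderate and $(x-c)\psi(x)\le0$ for all $x$, then $e^{(m-c)^2/(2v)}P_v\psi(m)$ is nonincreasing in $m$.*

*Proof.* The expression equals $\int\psi(c+y)\,e^{(m-c)y/v}\phi_v(y)\,dy$. For each $y$, the integrand is nonincreasing in $m$. ∎

**Lemma 2.** *If $q$ is continuous and unimodal on $(x_0,\infty)$, where $x_0\ge-\infty$, and $\ell\ge0$, then $x\mapsto\int_x^{x+\ell}q$ is unimodal.*

*Proof.* Let $c\in[x_0,\infty]$ be a point where $q$ turns from rising to falling. The derivative $q(x+\ell)-q(x)$ is non-negative for $x\le c-\ell$, nonincreasing for $c-\ell\le x\le c$, and nonpositive for $x\ge c$. ∎

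### A.2. Proof of Proposition 1

The function $g$ is nonincreasing, positive far to the left, and negative far to the right. The same holds for each $P_vg$. Hence $P_vg$ has a zero, and $G>0$.

**Parts (a) and (b).** Take any $w<\tilde w$; if $w=\tilde w$, then $\Delta=0$. Put $f=P_sg$ and $d=\tilde s-s>0$. Then $P_{\tilde s}g=P_d(f^+)-P_d(f^-)$. Since $x-(x-y)^+=\min\{x,y\}$,

$$G(w)-G(\tilde w)=P_{a-\tilde s}\psi(m),\qquad \psi=\min\{P_d(f^+),\,P_d(f^-)\}\ge0.\tag{2}$$

This proves (a).

Let $c$ be a zero of $P_{\tilde s}g$. To the left of $c$, $\psi$ equals the nondecreasing function $P_d(f^-)$. To the right, it equals the nonincreasing function $P_d(f^+)$. Thus $\psi$ is continuous and piecewise smooth, with a moderate derivative satisfying $(x-c)\psi'(x)\le0$. By Lemma 1, $\partial_m\Delta=P_{a-\tilde s}\psi'(m)$ never passes from negative to positive. This proves (b).

**The decomposition.** Applying $\min\{x,y\}=x-(x-y)^+$ to both minima in $V$ gives

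$$V(w)=P_aT_{\rm I}^A(m)-\big(H+G(w)\big)^+ .$$

Hence

$$B=\big(H+G(w)\big)^+-\big(H+G(\tilde w)\big)^+ .$$

If $H\ge0$, this equals $\Delta$, and $\Delta\le G(w)=K$. If $H<0$, it equals $\min\{\Delta,(H+G(w))^+\}$, because $\Delta\ge0$. In both cases $B=\min\{\Delta,K\}$.

**Part (c).** Let $\mu\sim\mathcal N(m,a)$ and $Y=\mu+\sqrt wZ$, with $Z$ independent of $\mu$. Then

$$G=\mathbb E\big[(\mathbb E[g(\mu)\mid Y])^+\big]=\sup_{D}\mathbb E\big[g(\mu)\mathbf 1\{Y\in D\}\big]=\sup_D P_a(g\pi_D)(m).$$

Here $D$ ranges over Borel sets, and $\pi_D(x)=\Pr(x+\sqrt wZ\in D)$ does not depend on $m$.

We have $x\,g(x)\pi_D(x)\le0$. Assumption 3 gives $x\,h(x)\le0$. By Lemma 1, both $e^{m^2/(2a)}G$ and $e^{m^2/(2a)}H$ are nonincreasing in $m$, the former as a supremum of such functions. Since $G>0$, the ratio $H^-/G$ is nondecreasing.

Finally, $G$ is nonincreasing in $m$, because $(P_sg)^+$ is nonincreasing. Therefore

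$$K=G\cdot(1-H^-/G)^+$$

is a product of two non-negative nonincreasing functions of $m$. ∎

### A.3. Proof of Proposition 2

**The formula.** Put $F=P_1g$. Since $g$ is nonincreasing and nonconstant,

$$F'(x)=\mathbb E\big[Z\,(g(x+Z)-g(x))\big]<0 .$$

So $F$ has a unique zero $z$. By homogeneity, $f(x,s):=P_sg(x)=s^{k/2}F(x/\sqrt s)$. Signaling is optimal exactly when $f\le0$, that is, when $x\ge z\sqrt s$. With $p(x,s)=\phi_{a-s}(x-m)$, it follows that

$$G=\int_{-\infty}^{z\sqrt s}f\,p\,dx .$$

The heat equations $f_s=\frac12f_{xx}$ and $p_s=-\frac12p_{xx}$ give $(fp)_s=\frac12(f_xp-fp_x)_x$. We may differentiate under the integral, since $f$ and its derivatives grow polynomially and $p$ is Gaussian, locally uniformly in $s\in(0,a)$. As $f$ vanishes at the upper limit,

$$\frac{dG}{ds}=\tfrac12\,f_x\,p\,\Big|_{x=z\sqrt s}=\tfrac12F'(z)\,s^{(k-1)/2}\,\phi_{a-s}(z\sqrt s-m).$$

Substituting $s=aw/(a+w)$, $a-s=a^2/(a+w)$, and $ds/dw=a^2/(a+w)^2$ gives (1), with $C=|F'(z)|/(2\sqrt{2\pi})$.

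**The shapes.** Replacing $(w,u,m)$ by $(w/a,u/a,m/\sqrt a)$, we may assume $a=1$. Treat two cases together:

- $q=r$, with $\eta=k-1$;
- $q=(w-u)r$, with $\eta=k-1+2w/(w-u)$.

In both, $\eta$ is nonincreasing in $w$. In the settings of (b) and (c) it is also non-negative. Put $t=\sqrt{w/(1+w)}\in(0,1)$, which increases with $w$. Then

$$L:=\frac{2q'}{q}=\frac{\eta}{w}-\frac{k+2}{1+w}-m^2-z^2+mz\Big(t+\frac1t\Big).$$

In the setting of (a), every term is nonpositive and the second is negative. This proves (a).

For (b) and (c), rewrite $L$ in two ways:

$$wL=\eta-(k+2)t^2-(m^2+z^2)w+mz\,(1+2w)\,t,$$

$$(1+w)L=\frac{\eta}{t^2}-(k+2)-(m-z)^2(1+w)+mz\,\frac{1-t}{t(1+t)} .$$

If $mz\le0$, every term of the first line is nonincreasing in $w$. If $mz>0$, every term of the second line is. In either case $L$ never passes from negative to positive, so $q$ is unimodal. ∎

### A.4. Proof of Theorem 1: the determinate entries

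By Proposition 1, $B=\min\{\Delta,K\}\ge0$. For fixed losses, $B$ depends only on $(m,a,u,\beta,\gamma)$. This gives the constant entries.

**The estimate $\hat\mu_2^A$.** Both $\Delta$ and $K$ are unimodal in $m$, so their minimum is too.

**The correlation $|\rho^{bO}|$.** Raising it lowers $w$ and leaves $\tilde w$ and $H$ unchanged. By Proposition 1(a), both $\Delta$ and $K$ weakly increase.

Now assume power losses. The cap $K$ is nonincreasing in $w=u+\gamma\beta$. It is therefore nondecreasing in $n^O$ and nonincreasing in $\sigma_2^{bO}$. So it suffices to prove the stated shapes for

$$\Delta=\int_{u+\gamma\beta}^{u+\beta}r(x)\,dx.\tag{3}$$

**The sample size $n^O$.** Raising $n^O$ lowers $u$, which slides a window of fixed length to the left. If $k\le1$ and $mz\le0$, then $\Delta$ weakly increases by Proposition 2(a). If $k>1$, then $\Delta$ is unimodal by Proposition 2(b) and Lemma 2.

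**The bias uncertainty $\sigma_2^{bO}$.** If $\gamma=0$, then (3) is increasing in $\beta$. Otherwise, substitute $x=u+e^y$ to obtain

$$\Delta=\int_{\log\beta+\log\gamma}^{\log\beta}e^y\,r(u+e^y)\,dy.\tag{4}$$

The window again has fixed length, and the integrand is unimodal by Proposition 2(c). Lemma 2 applies. ∎

### A.5. Proof of Theorem 1: the indeterminate entries

Power losses are monotone losses, so a power-loss example serves both columns of Table 1. In all examples, take $T_{\rm II}^A=T_{\rm II}^S$ and $T_{\rm I}^A=\Lambda T_{\rm I}^S$ with $\Lambda\ge1$. Then Assumption 3 holds.

**A unimodal instance for all five parameters.** Take $k=0$, $M_{\rm I}^S=M_{\rm II}^S$, $m=0$, $\Lambda=2$, $\beta>0$, and $0<\gamma<1$. Then $z=0$ and $H=0$, so

$$B=\Delta=C\int_{w/a}^{\tilde w/a}\frac{dx}{\sqrt x\,(1+x)}>0 .$$

This is strictly increasing in $n^O$. For the other four parameters, the limits of integration have the form $u_0+\gamma_0b$ and $u_0+b$. Here $u_0\ge0$ and $\gamma_0\in(0,1)$ are fixed, and $b$ is monotone in the parameter:

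- For $\sigma_2^{bO}$, and for $\sigma_2$ when $\sigma_2^{bC}=0$, take $(u_0,\gamma_0,b)=(u/a,\gamma,\beta/a)$.
- For $n^C$ and $\sigma_2^{bC}$, take $(u_0,\gamma_0,b)=(0,w/\tilde w,\tilde w/a)$.

The argument for (4) shows that $B$ is unimodal in $b$. It is nonconstant because it tends to zero as $b\to0$.

**Reduction for two peaks.** Fix five parameter values. For large $\Lambda$, we have $H\ge0$ at all five, and hence $B=\Delta$. By (3),

$$\frac{\Delta}{1-\gamma}\longrightarrow\beta\,r(u+\beta)\qquad\text{as }\gamma\uparrow1 .$$

Finitely many strict inequalities survive a sufficiently close approximation. It therefore suffices to find two peaks in $\beta\,r(u+\beta)$.

Say that a function has a *dip* if some value is strictly below both an earlier and a later value. A positive function on $(0,\infty)$ has two peaks if it has a dip and tends to zero at both ends.

**Two peaks in $\sigma_2$, $n^C$, and $\sigma_2^{bC}$.** Take $k=0$, $\beta=1$, and $m=z/\sqrt2$. Any $z$ can be arranged, since $\Pr(Z\le z)=M_{\rm I}^S/(M_{\rm I}^S+M_{\rm II}^S)$. As $u\to0$, formula (1) gives

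$$\beta\,r(u+\beta)\longrightarrow C\,\frac{\sqrt a}{1+a}\,e^{-z^2J(a)},\qquad J(a)=\frac{\big(\sqrt{(1+a)/2}-\sqrt a\big)^2}{2a^2}.$$

We have $J(1)=0<J(2)$, and $J(a)\to0$ as $a\to\infty$. Choose $a'>2$ with $J(a')<J(2)$. For large $z$, the limit is smaller at $a=2$ than at $a=1$ and $a=a'$. It also tends to zero at both ends, so it has two peaks in $a$.

Each of the three parameters moves $a$ monotonically and can attain the five required values. For $\sigma_2$ or $n^C$, set $\sigma_2^{bC}=0$. For $\sigma_2^{bC}$, make $\sigma_2^2/n^C$ small. Finally, take $n^O$ so large that $u$ is small and $n^O>n^C$ at all five points.

**Two peaks in $\sigma_2^{bO}$ and $n^O$.** Let both signaling losses equal $x^2+\kappa|x|^k$ on their respective half-lines, with $k>2$ and $\kappa>0$.

For symmetric losses, $P_sg$ is odd and nonincreasing, so $(P_sg)^+(x)=P_sg(x)\mathbf 1\{x<0\}$. Thus $G$ is linear in such losses. Hence $r=-G'$ is a positive combination of two instances of (1), of orders $2$ and $k$, both with $z=0$.

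Set $m=a$ and let $a\to\infty$. For a suitable $\kappa$, the function $\sqrt a\,e^{a/2}r(w)$ converges pointwise to a positive multiple of

$$q(w)=\sqrt w\,e^{-w/2}\Big\{1+(w/6)^{(k-2)/2}\Big\}.$$

As $k\to\infty$, the braces tend to $1,1,2$ at $w=4,5,6$. Both $w^{1/2}e^{-w/2}$ and $w^{3/2}e^{-w/2}$ strictly decrease from $4$ to $5$. From $5$ to $6$, each retains a fraction greater than $e^{-1/2}>1/2$ of its value.

So for a large fixed $k$, both $q(w)$ and $wq(w)$ have a dip. Both tend to zero at $0$ and $\infty$, so each has two peaks. Now fix $a$ larger than all the points involved, and so large that $r(w)$ and $wr(w)$ inherit these peaks. Set $\sigma_2^{bC}=0$, so that $u<a$ is equivalent to $n^O>n^C$.

For small fixed $\beta$, the function $\beta\,r(u+\beta)$ has two peaks in $u$, and hence in $n^O$. For small fixed $u$, it has two peaks in $\beta$, and hence in $\sigma_2^{bO}$. This completes the proof of Theorem 1. ∎

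### A.6. Remarks on the statement

These remarks are not needed for the proof.

**Behavior at the ends.** By (2), $\Delta\le\min\{P_{a-s}(f^+),P_{a-s}(f^-)\}(m)$, so $B\to0$ as $m\to\pm\infty$. For power losses, $r(w)=O(w^{-3/2})$ as $w\to\infty$. If $|\rho^{bO}|<1$, then (3) gives $B\to0$ as $\sigma_2^{bO}$ tends to $0$ or $\infty$. In these two rows, $B$ therefore both rises and falls unless it is identically zero.

The row for $n^O$ is different. With $k=2$, $a=1$, and $m=z=0$, the function $r=C\sqrt w/(1+w)^2$ decreases on $w\ge1/3$. So $B$ is nondecreasing in $n^O$ whenever $\gamma\beta\ge1/3$.

**The sign condition.** Take $k=0$, $a=1$, $\sigma_2^{bC}=0$, $\beta=1/4$, and $m=z/\sqrt2$. For large $z$, formula (1) gives $r(1)>r(1/2)$. By the reduction in Section A.5, there is an instance in which $B$ is larger at $u=3/4$ than at $u=1/4$. In that instance, $B$ is not nondecreasing in $n^O$. Choosing $\mu_2^{bC}=-m$ makes $\hat\mu_2^C=0$ without changing $B$. Thus the condition $\hat\mu_2^Cz\le0$ cannot replace $\hat\mu_2^Az\le0$.
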